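# How Many Pool Sizes Are Needed in Non-Adaptive Group Testing when Noise Depends on Pool Size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-adaptive group testing, pooled tests chosen in advance must reveal up to $d$ defective items among $N$. We study the setting of Bui, Kojima, Kuribayashi and Echizen: the error probabilities of a test depend on the size of its pool, and one fixed matrix must recover every defective set with probability at least $1-\delta$ over the noise. We assume that the sum of the two error probabilities is non-decreasing in the pool size, and that the false positive probability lies between a positive constant and $1/2$.

For $N^\gamma\le d\le\sqrt N$ with $\gamma>0$ fixed, and $\delta\le1/\ln d$, we determine the minimum number of tests up to a constant factor for every such noise law. In general, no bounded number of pool sizes attains it. For these $d$ and $\delta=1/\ln^2d$, allowing only a fixed number $k$ of pool sizes costs a factor $\Theta((\log N/\log\log N)^{1/k})$ for the worst law. To be within a constant factor for all laws, $\Theta(\log\log N)$ sizes are necessary and sufficient. The optimal matrices are not explicit, but given look-up tables they are decoded in time linear in the number of tests.

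## 1 Introduction

Group testing goes back to Dorfman [1]. Samples are mixed into pools, and a test reports whether its pool contains a defective item. In a laboratory, a larger pool covers more items but gives a less reliable answer. It is natural to look for the pool size that balances the two effects best. We show that a design restricted to one size, or to any fixed number of sizes, can be worse than the optimum by an unbounded factor.

### 1.1 Background

Bui et al. [2] introduced a model of non-adaptive group testing (NAGT) in which the probabilities of a false positive and of a false negative are unspecified functions of the number of items in the test. They bound the noise of every test by that of a pool of size $N/2$. For constant noise at that size, they construct a nonrandom matrix with
$$t=O\big(d^2\log^3N\cdot\ln(d^2\log^3N/\delta)\big)$$
tests and decode it in time $O(t)$. They ask whether both quantities can be reduced to $O(d^2\log N)$.

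Their matrix is fixed, so their guarantee holds for every defective set and only the noise is random. We ask how few tests can give this guarantee under a given noise law, and what an optimal matrix must look like.

### 1.2 Our contribution

Throughout, $N\ge2^{24}$ is a power of two, $1\le d\le\sqrt N$, and $0<\delta\le1/4$. Noise laws satisfy the two assumptions in the abstract. Section 3.3 defines an explicit quantity $\Phi$, a sum of $O(\log\log N)$ one-variable minima. Each minimum selects its own pool size.

1. **Lower bound (Theorem 1).** Every matrix needs $\Omega(\Phi)$ tests, whatever the decoder.
2. **Upper bound (Theorem 2).** $O(\Phi\log 2d)$ tests always suffice. For fixed $\gamma>0$, $O(\Phi)$ tests suffice if $\Phi\ge d^{2+\gamma}\ln N$. They also suffice if $d\ge N^\gamma$, $\delta\le1/\ln d$ and $N$ is large, and then decoding from tables takes linear time.
3. **Laws that need many sizes (Theorem 3).** For fixed $k$ and $\delta$ and all large $d$, there is a law under which every matrix with $k$ pool sizes loses a factor $\Omega((\log d/\log\log d)^{1/k})$. If $d\ge N^\gamma$, this happens even for a law that admits $O(d^2)$ tests, the same order as without noise.
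4. **The exact price of $k$ sizes (Theorem 4).** For $d\ge N^\gamma$, $\delta\le1/\ln^2d$ and large $N$, we determine the worst-case loss up to a constant factor, uniformly in $k$.

There are two limitations. Unlike the matrix of [2], ours come from a probabilistic existence argument. Also, outside the cases in item 2 a factor of at most $O(\log 2d)$ remains, as it does for disjunct matrices.

### 1.3 Paper organization

Section 2 reviews earlier work and states two combinatorial lemmas. Section 3 defines the model and $\Phi$, and Section 4 describes the scheme. The four theorems are proved in Section 5 and applied in Section 6. Section 7 concludes, and the appendix proves the two lemmas.

## 2 Related works

### 2.1 Disjunct matrices and bounded pools

Without noise, recovering every defective set is essentially equivalent to using a $d$-disjunct matrix. Such a matrix needs $\Omega(d^2\log N/\log d)$ rows [3, 4], and $O(d^2\log N)$ rows suffice [5]. For $d=N^{\Theta(1)}$, the construction of Kautz and Singleton [6] meets the lower bound.

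Inan, Kairouz and Özgür [7] studied disjunct matrices with at most $\rho$ items per test. They proved $t\ge(d+1)N/\rho$ for $\rho>d+1$, and gave order-optimal constructions when $\rho$ is a suitable power of $N$. They also treated a bounded number of wrong outcomes. Gandikota et al. [8] studied bounded pools with a small error probability. In these models all permitted pools are equally reliable.

### 2.2 Size-dependent noise

The closest earlier optimality result is due to Kaspi, Shayevitz and Javidi [9]. For one target and noise that grows with the size of the query, they found the optimal non-adaptive rate, and a single query size attains it. Adaptive search is studied in [9, 10].

Cheng, Jaggi and Zhou [11] let the outcome depend on the number of defective items in the pool. For random defective sets and noisy test functions, a Bernoulli design with one density is again order-optimal. Several scales of pool size are familiar when the number of defective items is unknown; see for example [12].

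Here both the bound $d$ and the noise law are known. To our knowledge, neither a constant-factor characterization in the setting of [2] nor the need for unboundedly many sizes in it has appeared in the literature.

### 2.3 Selectors

Consider $w$ partitions of a set $U$, each into $q$ pools of equal size. For $K\subseteq U$, call $j\in K$ *crowded in $K$* if, in more than $w/2$ of the partitions, its pool contains another element of $K$. For real $L\ge1$, the partitions form a *$(q,L)$-block* if every $K$ with $|K|\le2d$ has fewer than $L$ crowded elements.

Blocks are error-tolerant selectors with pools of equal size. Selectors are due to De Bonis, Gąsieniec and Vaccaro [13]. See [14, 15] for error-tolerant versions and [16] for combining several selectors in one matrix. The next lemmas adapt the usual random construction and the construction of [6]. Their proofs are in Appendix A.

**Lemma 1.** *Let $|U|\le N$, let $q\ge2^{12}d$ divide $|U|$, and let $L\ge1$. There is a $(q,L)$-block on $U$ with $\left\lceil\frac{25d\ln N}{L\ln(q/d)}\right\rceil$ partitions.*

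**Lemma 2.** *Let $\nu$ be a positive integer and $q$ a power of two with $4\nu d\le q\le N\le q^\nu$. There is a $(q,1)$-block on $N$ items with $4\nu d$ partitions.*

### 2.4 Other techniques

Our lower bound uses the "own subset" argument for cover-free families [17, 4], the counting of ones by rows and columns as in [7], and a random defective set to neutralize large pools as in [15]. Our screening step is a threshold decoder in the style of [18]. Its fast version follows the prefix-tree method of [19, 20].

The new part of the argument is that each list size imposes a separate requirement on the matrix, and that the costs of these requirements add.

## 3 Problem setup

### 3.1 Notations

- $\mathcal T$ is a $t\times N$ binary matrix. A row is identified with its pool, which is assumed nonempty.
- $S$ is the defective set, with $|S|\le d$, and $P_S$ is the distribution of the outcomes.
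- $D(\cdot\|\cdot)$ is relative entropy in nats.
- Constants in $O,\Omega,\Theta$ are absolute, except for dependence shown by subscripts.

### 3.2 Noise model

A pool of size $m$ tests positive with probability $\theta_0(m)$ if it misses $S$, and with probability $1-\theta_1(m)$ otherwise. Outcomes are independent given $S$. The *signal* at size $m$ is
$$\varepsilon(m):=1-\theta_0(m)-\theta_1(m).$$
For $\eta>0$, the law is *$\eta$-admissible* if $\varepsilon$ is nonnegative and non-increasing, $\varepsilon(1)>0$, and $\eta\le\theta_0(m)\le1/2$ for all $m$. The law may depend on $N$, $d$ and $\delta$.

In [2], a pool with several defective items may be more reliable than a pool with one, by an unspecified amount. A scheme for that model must handle the case of equal reliability, so our lower bounds apply to it. Our upper bounds use only that a pool meeting $S$ is positive with probability at least $1-\theta_1(m)$.

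A matrix is *$\delta$-reliable* if some decoder, possibly randomized, outputs $S$ with probability at least $1-\delta$ for every $S$ with $|S|\le d$. Let $T(\delta)$ be the least number of rows of such a matrix.

Let $T_k(\delta)$ be the same minimum over matrices whose row weights lie in at most $k$ of the intervals $[2^r,2^{r+1})$. Our upper bounds on $T_k$ use at most $k$ distinct weights. All results therefore hold under either meaning of "$k$ pool sizes".

### 3.3 The cost of a level

Define
$$x_i:=2^i\ln(1/\delta),\qquad L_i:=\delta e^{x_i},\qquad J:=\min\{i\ge0:x_i\ge\ln N\}.$$
We call $i=0,\dots,J$ the *levels*. We will use the facts
$$L_0=1,\qquad L_{i+1}=L_ie^{x_i}\ge4L_i,\qquad x_J<2\ln N\ \text{ if }J\ge1.\tag{1}$$

Let $\mathbb M$ be the set of powers of two $m$ with $1\le m\le N/(2^{12}d)$. For $m\in\mathbb M$ and $q=N/m$, put
$$\varphi_i(m):=q\left(\mathbf 1[m\ge2]\,\frac{d}{L_i}\,\frac{\ln N}{\ln q}+\frac{x_i}{\varepsilon(m)^2}\right),\tag{2}$$
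which is infinite if $\varepsilon(m)=0$. Finally, let
$$\Phi:=\sum_{i=0}^J\min_{m\in\mathbb M}\varphi_i(m),\qquad \Phi_k:=\min\sum_{i=0}^J\varphi_i(m_i).$$
The last minimum is over sequences $m_0,\dots,m_J\in\mathbb M$ with at most $k$ distinct values. For large $k$ we have $\Phi_k=\Phi$ and $T_k=T$.

Formula (2) has the following meaning. Giving every item one more test of size $m$ costs $q$ tests. The defective items can be placed so as to spoil about $(d/L_i)\ln N/\ln q$ tests of each of $L_i$ other items. Deciding those $L_i$ items with total error $\delta$ then takes about $\ln(L_i/\delta)/\varepsilon(m)^2=x_i/\varepsilon(m)^2$ unspoiled tests each. As $i$ grows, the first term falls and the second rises, so the best size can change from level to level.

## 4 Proposed scheme

### 4.1 Overview

The matrix has a screening part and one part for each level. Screening leaves at most $2d$ candidates. Each candidate is then decided at the highest level at which it is not crowded. Lower levels are less reliable, but fewer candidates reach them.

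### 4.2 Encoding procedure

Fix $m_0,\dots,m_J\in\mathbb M$ with all $\varphi_i(m_i)$ finite. Write $q_i=N/m_i$ and $\varepsilon_i=\varepsilon(m_i)$.

*Screening part.* Take a $(q_J,d)$-block on the items from Lemma 1. It has $w\le4\ln N$ partitions. Test each pool $c=\lceil64x_J/(w\varepsilon_J^2)\rceil$ times. Since $w\le4x_J$, this uses at most $68\varphi_J(m_J)$ tests.

*Level $i$.* Put $L_0^*=1$ and $L_i^*=e^{x_i}$ for $i\ge1$, so that $L_i^*\ge L_i$. Take a $(q_i,L_i^*)$-block on the items, with $w_i$ partitions. If $m_i=1$, use the single partition into singletons. Test each pool $c_i=\lceil32x_i/(w_i\varepsilon_i^2)\rceil$ times. This uses at most $q_iw_i+32\varphi_i(m_i)$ tests.

### 4.3 Decoding procedure

A collection of $u$ outcomes of pools of size $m$ *votes positive* if its fraction of ones exceeds $\theta_0(m)+\varepsilon(m)/2$. Suppose that all these pools meet $S$, or that all miss $S$. By Hoeffding's inequality,
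$$\Pr(\text{the vote is wrong})\le\exp(-u\,\varepsilon(m)^2/2).\tag{3}$$

**Algorithm 1.**

1. Give each screening pool the vote of its $c$ outcomes. An item *passes* if more than $3w/4$ of its screening pools vote positive.
2. Let $K$ be the set of items that pass. If $|K|>2d$, stop with failure.
3. For each $j\in K$, find the largest $i$ such that $j$ is not crowded in $K$ in the block of level $i$. Level $0$ always qualifies.
4. Take all level-$i$ outcomes of pools whose intersection with $K$ is $\{j\}$. Output $j$ if they vote positive.

### 4.4 Fast screening

Suppose $d\ge N^\gamma$ and $N$ is large. Write the items as strings of $n=\log_2N$ bits. Put $n_0=\log_2q_J$ and
$$n_{s+1}=\min\{n,\ n_s+\lfloor\tfrac12\log_2d\rfloor\},$$
stopping when $n$ is reached. This gives $O(1/\gamma)$ lengths.

Build one screening part on the set of prefixes of each length $n_s$. A prefix stands for all items that begin with it, and it is defective if one of them is. Every pool still contains exactly $m_J$ items.

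The decoder examines all prefixes of length $n_0$. At each later length it examines only the extensions of prefixes that passed. It stops with failure if more than $2d$ prefixes pass at some length. The strings that pass at length $n$ form $K$.

## 5 Main results

### 5.1 A lower bound for all matrices

**Theorem 1.** *For every $\eta$-admissible law and every $k\ge1$, we have $T_k(\delta)=\Omega(\eta\,\Phi_k)$. In particular, $T(\delta)=\Omega(\eta\,\Phi)$.*

We first show that few items can be poorly tested at the same time.

**Lemma 3.** *Let $\mathcal T$ be $\delta$-reliable under an $\eta$-admissible law. Let $|S|\le d-1$, and let $B$ be a nonempty set of items disjoint from $S$. Then some $j\in B$ satisfies*
$$\sum_{\text{rows }a\ni j,\ a\cap S=\emptyset}\varepsilon(|a|)^2\ \ge\ \frac\eta8\ln\frac{|B|}{\delta}.$$

*Proof.* The events $E_j=\{\text{the output is }S\cup\{j\}\}$, $j\in B$, are disjoint, and each is an error under $P_S$. Hence some $j$ has $P_S(E_j)\le\delta/|B|$, while $P_{S\cup\{j\}}(E_j)\ge3/4$. By data processing and $|B|/\delta\ge4$,
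$$D(P_{S\cup\{j\}}\|P_S)\ge\tfrac34\ln(|B|/\delta)-\ln2\ge\tfrac14\ln(|B|/\delta).$$
Only rows that contain $j$ and miss $S$ contribute to the left side. Relative entropy is at most the $\chi^2$-divergence, so such a row contributes at most $\varepsilon^2/(\theta_0(1-\theta_0))\le2\varepsilon^2/\eta$, evaluated at its size. ∎

*Proof of Theorem 1.* Let $\mathcal T$ attain $t=T_k(\delta)$. For a row $a$, let $m(a)$ be the largest element of $\mathbb M$ not exceeding $|a|$. Put
$$q(a)=N/m(a),\qquad e(a)=\varepsilon(m(a))^2\ge\varepsilon(|a|)^2.$$
The numbers $m(a)$ take at most $k$ values. It therefore suffices to find rows $a_0,\dots,a_J$ with $\sum_i\varphi_i(m(a_i))=O(t/\eta)$. We will find them among the rows containing one typical item.

**Step 1: large pools.** Let $S_0$ consist of $u=\lfloor d/2\rfloor$ independent uniform draws from the items. Call a row *live* if it misses $S_0$.

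If $|a|<2\max\mathbb M$, then $|a|q(a)<2N$. Otherwise $q(a)<2^{13}d$, and the inequality $z(1-z)^u\le1/(u+1)$ on $[0,1]$ gives
$$|a|\,q(a)\Pr(a\text{ is live})\le2^{13}dN/(u+1)\le2^{14}N.$$
So we can fix $S_0$ with $\sum_{a\text{ live}}|a|q(a)\le2^{14}Nt$. This sum equals $\sum_jQ(j)$, where
$$Q(j):=\sum_{\text{live }a\ni j}q(a).$$
Thus all but at most $N/4$ items have $Q(j)\le2^{16}t$.

**Step 2: one defective item can spoil several tests.** The columns of $\mathcal T$ are distinct, so $y:=t/\ln N\ge1$. Put
$$\lambda=1+\ln y,\qquad\kappa_0=\frac{\ln N}{8\lambda},\qquad\kappa=\max\{1,\lfloor\kappa_0\rfloor\}\ge\frac{\ln N}{16\lambda}.$$
Call an item *exposed* if it is the only item common to some nonempty family of at most $\kappa$ rows, each of weight at least two.

If $\kappa=1$, no item is exposed. Otherwise the number of exposed items is at most the number of families, which is at most
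$$(et/\kappa)^\kappa\le(et/\kappa_0)^{\kappa_0}=(8\lambda e^\lambda)^{\kappa_0}\le e^{4\lambda\kappa_0}=\sqrt N.$$

**Step 3: one constraint for each level.** Let $b_i=\lfloor d/(8L_i)\rfloor$. By (1), $b_{i+1}\le b_i/4$.

For an unexposed item $j\notin S_0$, list its live rows of weight at least two in order of non-decreasing weight. Let $F_i(j)$ consist of the first $\kappa b_i$ of them, or of all if there are fewer. Let $G_i(j)$ consist of all other live rows containing $j$, including those of weight one.

Split $F_i(j)$ into at most $b_i$ groups of at most $\kappa$ rows. Since $j$ is unexposed, each group has a common item other than $j$. Hence some set $C_i(j)$ of at most $b_i$ items, not containing $j$, meets every row of $F_i(j)$.

Call such an item $j$ *$i$-weak* if $\sum_{a\in G_i(j)}e(a)<\eta x_i/32$. We claim that at most $2\sqrt N$ items are $i$-weak.

Let $\ell=\min\{\lceil L_i\rceil,\lceil\sqrt N\rceil\}$. Then $\ell\le2L_i$ and $\ln(\ell/\delta)\ge x_i/4$. The second inequality is clear if $\ell\ge L_i$. Otherwise $i\ge1$ and $\ell\ge\sqrt N$, and it follows from (1).

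Join two $i$-weak items $j,j'$ if $j'\in C_i(j)$ or $j\in C_i(j')$. Every subgraph has average degree at most $2b_i$, so the graph is $(2b_i+1)$-colourable. Suppose it has at least $(2b_i+1)\ell$ vertices. Then it has an independent set $B$ of size $\ell$. The set
$$S=S_0\cup\bigcup_{j\in B}C_i(j)$$
is disjoint from $B$, and $|S|\le d/2+\ell b_i\le3d/4<d$. For $j\in B$, every row that contains $j$ and misses $S$ lies in $G_i(j)$. This contradicts Lemma 3.

The number of $i$-weak items is therefore less than $(2b_i+1)\ell\le d/2+\lceil\sqrt N\rceil\le2\sqrt N$, as claimed.

Since $J\le1+\log_2\ln N$ and $N\ge2^{24}$,
$$N/4+|S_0|+\sqrt N+2(J+1)\sqrt N<N.$$
So there is an unexposed item $j\notin S_0$ that is weak at no level and has $Q:=Q(j)\le2^{16}t$. Fix it and omit it from the notation. Note that $F_0\supseteq\dots\supseteq F_J$ and $G_0\subseteq\dots\subseteq G_J$.

Let $a_i\in G_i$ minimize $q(a)/e(a)$, with ties broken by row index. The minimum $p_i$ is finite because $j$ is not $i$-weak. Write $m_i=m(a_i)$ and $q_i=q(a_i)$.

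**Step 4: the second terms of (2).** These terms are $p_ix_i$. Let $Y_i=\sum_{a\in G_i}e(a)\ge\eta x_i/32$, and set $Y_{-1}=x_{-1}=p_{J+1}=0$. The sequence $p_i$ is non-increasing. Summing by parts twice gives
$$
\begin{aligned}
Q&\ge\sum_{i=0}^Jp_i(Y_i-Y_{i-1})=\sum_{i=0}^J(p_i-p_{i+1})Y_i\\
&\ge\frac\eta{32}\sum_{i=0}^J(p_i-p_{i+1})x_i=\frac\eta{32}\sum_{i=0}^Jp_i(x_i-x_{i-1})\ge\frac\eta{64}\sum_{i=0}^Jp_ix_i.
\end{aligned}\tag{4}
$$

**Step 5: the first terms of (2).** For $m_i\ge2$, these terms are $A_i=q_i(d/L_i)\ln N/\ln q_i$. Every such level falls under one of three cases.

*(i) $b_i=0$.* Then $G_i=G_J$, so $a_i=a_J$. Also $d/L_i<8$. By (1), these levels contribute at most $11q_J\ln N\le11p_Jx_J$.

*(ii) $q_i^2<y$.* Since $d\le q_i$, we have $A_i\le q_i^2\ln N/L_i<t/L_i$. These levels contribute at most $4t/3$.

*(iii) $b_i\ge1$ and $q_i^2\ge y$.* Now $d/L_i\le16b_i$ and $\lambda\le3\ln q_i$, so $A_i\le768\,q_i\kappa b_i$.

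The row $a_i$ has weight at least two but is not in $F_i$. Therefore $F_i$ has exactly $\kappa b_i$ rows, and each has $q(a)\ge q_i$. With $F_{J+1}=\emptyset$, the set $F_i\setminus F_{i+1}$ contains at least half of these rows. These sets are disjoint for different $i$, so $\sum q_i\kappa b_i\le2Q$ over the levels of this case. They contribute at most $1536Q$.

Together with (4) and $Q\le2^{16}t$, this gives $\sum_i\varphi_i(m_i)=O(t/\eta)$. ∎

### 5.2 Matching upper bounds

**Theorem 2.** *Let the law be $\eta$-admissible, let $k\ge1$, and let $\gamma>0$. For each bound below, there is a $\delta$-reliable matrix with at most $k$ distinct row weights whose number of rows $t$ satisfies it.*

*(a) $t=O(\Phi_k\ln 2d)$.*

*(b) $t=O_\gamma(\Phi_k+d^{2+\gamma}\ln N)$.*

*(c) $t=O_\gamma(\Phi_k)$, provided that $d\ge N^\gamma$, $\delta\le1/\ln d$ and $N\ge N_0(\gamma)$. In this case decoding takes time $O_\gamma(t)$ on a unit-cost RAM with the partitions stored in look-up tables.*

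By Theorem 1, it follows that $T(\delta)=\Theta_{\gamma,\eta}(\Phi)$ under the conditions of (c), and also whenever $\Phi\ge d^{2+\gamma}\ln N$.

*Proof.* We use the scheme of Section 4.

**Reliability.** Call an item or prefix *misjudged* if at least $w/4$ of its screening pools vote wrongly. By (3), this has probability at most
$$2^w\exp(-cw\varepsilon_J^2/8)\le e^{-5x_J}.$$
In either version of screening there are at most $2N\le2e^{x_J}$ items or prefixes. So none is misjudged, except with probability at most $2\delta^4$.

Assume that none is misjudged. Then every defective item or prefix passes. If a non-defective one passes, more than half of its pools contain a defective one. Any $d$ such elements would all be crowded in their union with the defective elements, which a $(q_J,d)$-block forbids. Hence the decoder does not stop with failure, $S\subseteq K$, and $|K|\le2d$.

Condition on such screening outcomes. The remaining outcomes are independent of them. A candidate $j$ decided at level $i$ has at least $w_ic_i/2$ outcomes in its vote, and each of these pools meets $S$ exactly when $j\in S$. By (3), the vote is wrong with probability at most $e^{-8x_i}$.

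If $i<J$, this candidate is crowded at level $i+1$. So fewer than $L_{i+1}^*=e^{2x_i}$ candidates are decided at level $i$. The same bound holds for $i=J$, since $N<e^{2x_J}$. The total error probability is at most
$$2\delta^4+\sum_{i\ge0}e^{-6x_i}\le2\delta^4+2\delta^6\le\delta.$$

**Parts (a) and (b).** Choose $m_0,\dots,m_J$ attaining $\Phi_k$. By Section 4.2, it remains to bound $\sum_iq_iw_i$. Lemma 1 gives
$$q_iw_i\le q_i+\mathbf 1[m_i\ge2]\,\frac{25\,q_id\ln N}{L_i^*\ln(q_i/d)},\tag{5}$$
and $q_i\le\varphi_i(m_i)$. Part (a) follows from $\ln q_i/\ln(q_i/d)\le1+\ln d$.

If $q_i\ge d^{1+\gamma}$, this ratio is at most $1+1/\gamma$. Otherwise the last term of (5) is at most $25d^{2+\gamma}\ln N/L_i$. Since $\sum_i1/L_i\le4/3$, part (b) follows.

**Part (c).** Let $\nu=\lceil1/\gamma\rceil$, and let $m'$ be the largest power of two not exceeding $N/(4\nu d)$. Replace each $m_i$ by $\min\{m_i,m'\}$. This does not increase the number of distinct sizes. It multiplies $q_i$, and hence $\varphi_i(m_i)$, by at most $\nu$.

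If $m_0\ge2$, use Lemma 2 at level $0$. It applies because $q_0\ge4\nu d$ and $q_0^\nu\ge d^\nu\ge N$. It gives $q_0w_0=4\nu dq_0\le4\nu\varphi_0(m_0)$.

For $i\ge1$, use (5) together with
$$\frac{\ln N}{L_i^*}=\frac{\delta\ln N}{L_i}\le\frac1{\gamma L_i}.$$
This gives $q_iw_i=O_\gamma(\varphi_i(m_i))$. Fast screening uses $O_\gamma(\varphi_J(m_J))$ tests. Thus $t=O_\gamma(\Phi_k)$.

Summing the outcomes of each pool and examining the shortest prefixes takes time $O(t)$. Each later length takes time $O(d^{3/2}\ln N)$. This is $O_\gamma(t)$, because level $0$ alone has at least $d^2$ tests. Steps 3 and 4 of Algorithm 1 take time $O(q_i+d)=O(q_i)$ per partition of level $i$, which is $O(t)$ in total. ∎

### 5.3 Noise laws that need many pool sizes

For positive integers $k$ and $h$, define
$$R_k(h):=\frac{2^{h/k}}{\min\{k,\lceil h/k\rceil\}}.$$
In the next theorem the restricted matrix is even allowed the larger error probability $1/4$.

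**Theorem 3.** *Let $d$ exceed a sufficiently large absolute constant, and let $\delta\le1/\ln^2d$. Let $h$ be the largest integer with $2^h\ln(1/\delta)\le\frac12\ln d$, and let $1\le k<h$.*

*(a) There is a $\frac14$-admissible law with $\theta_0=\theta_1$ such that*
$$T_k(1/4)=\Omega\big(R_k(h)\,T(\delta)\big).$$

*(b) If also $d\ge N^\gamma$ and $N\ge N_0(\gamma)$, there is a $\frac14$-admissible law with $\theta_0=\theta_1$ such that*
$$T(\delta)=O_\gamma(kd^2)\qquad\text{and}\qquad T_k(1/4)=\Omega(2^{h/k}d^2).$$

For $\delta=1/\ln^2d$ we have $2^h=\Theta(\log d/\log\log d)$. Since $T$ and $T_k$ are non-increasing in the error probability, the resulting separation holds at every error probability in $[1/\ln^2d,\,1/4]$.

*Proof.* **The law.** Let $q_*$ be a power of two with $2^{12}d\le q_*\le d^{5/4}$, and put
$$\tau=q_*d\ln N/\ln q_*.$$
Take integers $0=u_0<u_1<\dots<u_v=h$. Both $q_*$ and these integers are specified at the end. Note that $h<J$, and set $u_{v+1}=J+1$.

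For $0\le r\le v$, let $g_r$ be the largest power of two not exceeding $L_{u_r}$, and let $\mu_r=N/(q_*g_r)$. Then $1=g_0<\dots<g_v\le\sqrt d$. Consequently $\mu_r\in\mathbb M$ and $\mu_v\ge N^{1/8}$.

Put $\mu_{v+1}=0$, and call $(\mu_{r+1},\mu_r]$ *band $r$*. Define
$$\varepsilon(m)^2=\frac{q_*g_r\,x_{u_{r+1}-1}}{\tau}\quad\text{for $m$ in band }r,\qquad\varepsilon(m)=0\quad\text{for }m>\mu_0.$$
This function is non-increasing. By (1), $\varepsilon(m)^2\le2\ln q_*/\sqrt d\le1/4$. So $\theta_0=\theta_1=(1-\varepsilon)/2$ is a $\frac14$-admissible law. For $m$ in band $r$,
$$\frac Nm\cdot\frac{x_i}{\varepsilon(m)^2}=\frac{\mu_r}{m}\,\tau\,2^{\,i+1-u_{r+1}}.\tag{6}$$

**Using all bands.** Use size $\mu_r$ at the levels $u_r\le i<u_{r+1}$. By (6),
$$\varphi_i(\mu_r)\le\tau\big(L_{u_r}/L_i+2^{\,i+1-u_{r+1}}\big).$$
These levels cost at most $4\tau$ together. Hence
$$\Phi\le4(v+1)\tau.\tag{7}$$

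**Using $k$ sizes.** Apply Theorem 1 with error probability $1/4$, whose levels have parameters $x'_{i'}=2^{i'}\ln4$. For each $0\le i<h$ there is a level $i'$ with $x_i/4<x'_{i'}\le x_i/2$, and different $i$ give different $i'$. Keeping only these levels, we get $m_0,\dots,m_{h-1}\in\mathbb M$, with at most $k$ distinct values, such that
$$T_k(1/4)=\Omega\Big(\sum_{i<h}\psi_i\Big),\qquad\psi_i:=q_i\left(\mathbf 1[m_i\ge2]\,de^{-x_i/2}\frac{\ln N}{\ln q_i}+\frac{x_i}{\varepsilon(m_i)^2}\right),$$
where $q_i=N/m_i$. Each $\psi_i$ is finite, so $m_i$ lies in some band $r(i)$. We use $\ln d\ge2^{h+1}x_0\ge2^{h+2}$ and distinguish three cases.

*Some $m_i=1$.* By (6),
$$\psi_i\ge\tau\mu_v2^{-J}\ge\frac{\tau N^{1/8}}{2\ln N}\ge\tau\ln d\ge\tau2^h.$$

*Some $m_i\ge2$ has $u_{r(i)}>i$.* Then $g_{r(i)}\ge L_{i+1}/2\ge e^{x_i}/2$. Since $q/\ln q$ is increasing and $g_{r(i)}\le q_*$, we also have $q_i/\ln q_i\ge g_{r(i)}q_*/(2\ln q_*)$. Therefore
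$$\psi_i\ge\tfrac14\tau e^{x_i/2}\ge\tfrac14\tau\ln d\ge\tau2^h.$$

*Otherwise,* $u_{r(i)}\le i$ for all $i<h$. The bands in use are then $0=r_1<\dots<r_p<v$, with $p\le k$. Put $r_{p+1}=v$. Level $i=u_{r_{s+1}}-1$ must use a band $r(i)\le r_s$. By (6), it has $\psi_i\ge\tau2^{\,u_{r_{s+1}}-u_{r_s+1}}$.

Define
$$Z:=\min\sum_{s=1}^p2^{\,u_{r_{s+1}}-u_{r_s+1}},$$
where the minimum is over $p\le k$ and $0=r_1<\dots<r_{p+1}=v$. Taking $p=1$ shows that $Z\le2^h$. So in all three cases,
$$T_k(1/4)=\Omega(\tau Z).\tag{8}$$

**First choice of bands.** Take $v=k+1$ and $u_r=1+\lfloor(r-1)(h-1)/k\rfloor$ for $1\le r\le k+1$. Some $r\in\{1,\dots,k\}$ is missing from $r_1,\dots,r_p$, say $r_s<r<r_{s+1}$. The exponent of the $s$-th term is then at least
$$u_{r+1}-u_r\ge\lfloor(h-1)/k\rfloor\ge h/k-1.$$
With (7), this gives
$$Z\ge\tfrac12\,2^{h/k},\qquad\Phi=O(k\tau).\tag{9}$$

**Second choice of bands.** Take $v=h$ and $u_r=r$ for $r\le h$. By convexity, a sum with $p$ terms is at least $\frac p2\,2^{h/p}$. For $z=h/p-h/k\ge0$,
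$$2^z\ge\tfrac12(1+z)\ge\tfrac12(1+zk/h)=k/(2p).$$
With (7), this gives
$$Z\ge\tfrac k4\,2^{h/k},\qquad\Phi=O(h\tau).\tag{10}$$

**Conclusion.** For (a), take $q_*$ as large as allowed. Then $\tau\ge d^{17/8}\ln N$, so Theorem 2(b) with $\gamma=1/8$ and (7) give $T(\delta)=O((v+1)\tau)$. By (8), the better of the choices (9) and (10) yields
$$\frac{T_k(1/4)}{T(\delta)}=\Omega\big(2^{h/k}\max\{1/k,\ k/h\}\big)=\Omega(R_k(h)).$$

For (b), take $q_*$ as small as allowed. Then $d^2\le\tau\le2^{13}d^2/\gamma$. Now use (8), (9) and Theorem 2(c). ∎

### 5.4 The exact price of $k$ pool sizes

**Theorem 4.** *Fix $0<\gamma\le1/2$ and $0<\eta\le1/4$. Let $N\ge N_0(\gamma)$, $N^\gamma\le d\le\sqrt N$ and $\delta\le1/\ln^2d$. Then, uniformly in $k\ge1$,*
$$\sup_{\eta\text{-admissible laws}}\frac{T_k(\delta)}{T(\delta)}=\Theta_{\gamma,\eta}\big(R_k(J+1)\big).$$

*Proof.* **Lower bound.** The ratio is always at least one. This settles $J=0$, because $R_k(1)\le2$.

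Let $J\ge1$, and let $h$ be as in Theorem 3. Then
$$2^{J-1}x_0<\ln N\le\gamma^{-1}\ln d<\gamma^{-1}2^{h+2}x_0,$$
so $h\le J+1\le h+4+\log_2(1/\gamma)$. If $k\ge h$, then $R_k(J+1)=O_\gamma(1)$. If $k<h$, then $R_k(J+1)=O_\gamma(R_k(h))$, and Theorem 3(a) applies because $T_k(\delta)\ge T_k(1/4)$.

**Upper bound.** By Theorems 1 and 2(c), it suffices to prove that
$$\Phi_k\le32R_k(J+1)\,\Phi.$$
Let $f_i=\min_{m\in\mathbb M}\varphi_i(m)$ for $i\le J$, and let $f_i=0$ for $i>J$. From (2), $\varphi_{i'}(m)\le2^{i'-i}\varphi_i(m)$ whenever $i'\ge i$.

Take integers $0=i_0<i_1<\dots<i_k$ with $i_k>J$. At all levels in $[i_r,i_{r+1})$, use the best size for level $i_r$. This gives
$$\Phi_k\le\sum_{r=0}^{k-1}2^{\,i_{r+1}-i_r}f_{i_r}.\tag{11}$$
We choose these integers at random. Put
$$g=\lceil(J+1)/k\rceil,\qquad M=\min\{k,g\},\qquad\rho_r=\min\{r+1,M\},$$
and define
$$z_0=0,\qquad z_{r+1}=z_r+g+2-\lfloor\log_2(M/\rho_r)\rfloor.$$

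Since $\sum_{r<k}\log_2(M/\rho_r)=\log_2(M^M/M!)\le2k$, we have $z_k\ge kg>J$. Since $\log_2(M/\rho_r)\le M-\rho_r$, we have $z_{r+1}-z_r\ge\rho_r$. Hence the windows $W_r=\{z_r,\dots,z_r+\rho_r-1\}$ are disjoint and increasing.

Draw one uniform $\xi\in[0,1)$ and set $i_r=z_r+\lfloor\xi\rho_r\rfloor$. Then $i_0=0$, and $i_r$ is uniform on $W_r$. Because $\rho_{r+1}\le\rho_r+1$,
$$2^{\,i_{r+1}-i_r}\le2^{\,z_{r+1}-z_r+1}\le2^{g+4}\rho_r/M.$$
Taking expectations in (11),
$$\Phi_k\le\frac{2^{g+4}}M\sum_{r<k}\sum_{i\in W_r}f_i\le\frac{2^{g+4}}M\,\Phi\le32R_k(J+1)\,\Phi.\qquad∎$$

## 6 Evaluations

### 6.1 Number of pool sizes

Let $N^\gamma\le d\le\sqrt N$, $\delta=1/\ln^2d$ and $\Lambda=\ln N/\ln\ln N$. Then $2^{J+1}=\Theta_\gamma(\Lambda)$, and Theorem 4 gives Table 1. In particular, the worst-case loss is bounded if and only if $k=\Omega(\log\log N)$.

**Table 1.** Worst-case loss from using at most $k$ pool sizes, up to factors depending on $\gamma$ and $\eta$.

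| Number of sizes | Worst-case $T_k(\delta)/T(\delta)$ |
|---|---|
| $1\le k\le\sqrt{\log_2\Lambda}$ | $\Lambda^{1/k}/k$ |
| $\sqrt{\log_2\Lambda}\le k\le\log_2\Lambda$ | $k\Lambda^{1/k}/\log\Lambda$ |
| $k\ge\log_2\Lambda$ | $1$ |

### 6.2 Number of tests

Many laws need only one size. Consider an $\eta$-admissible law with $\varepsilon(m)=\varepsilon(1)m^{-\alpha}$, where $0\le\alpha\le1/2$ and $\eta$ is fixed. Then
$$\Phi=\Theta\left(\frac{d^2\ln N}{\ln2d}+\frac{d\,(N/d)^{2\alpha}\ln(N/\delta)}{\varepsilon(1)^2}\right).$$
For the upper bound, use the largest size in $\mathbb M$ at every level. For the lower bound, level $J$ gives the second term and level $0$ gives the first. Size $m=1$ is no exception at level $0$, since it costs at least $N=\Omega(d^2\ln N/\ln2d)$.

This shows how far the number of tests in [2] can be reduced. For constant noise and $\delta\ge1/N$, the optimum lies between $\Omega(d^2\log N/\log2d)$ and $O(d^2\log N)$, as in the noiseless problem. For fixed $\alpha>0$ and $d=N^{o(1)}$, no matrix achieves $O(d^2\log N)$ tests, and Theorems 1 and 2(b) show that the displayed expression is the exact order of the optimum.

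## 7 Conclusion

For admissible laws, $N^\gamma\le d\le\sqrt N$ and $\delta\le1/\ln d$, the optimal number of tests in NAGT with size-dependent noise is $\Theta(\Phi)$. Each term of $\Phi$ pays for a different way of distributing the defective items, and each may require its own pool size. At $\delta=1/\ln^2d$, the worst laws require $\Theta(\log\log N)$ sizes.

Two questions remain. Can $O(\Phi)$ tests be achieved in this regime by a nonrandom construction in the sense of [2]? Is $\Phi$ still the right order for $d\ge N^\gamma$ when $\delta$ is constant and $\Phi=d^{2+o(1)}$?

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $w$ be the stated number. Choose $w$ independent uniform partitions of $U$ into $q$ labelled pools of equal size. Fix $B\subseteq K\subseteq U$ with $|K|\le2d$ and $|B|=\lceil L\rceil$.

In each partition, reveal first the pools of the elements of $K\setminus B$, and then those of the elements of $B$ one at a time. A *collision* occurs when an element of $B$ lands in a pool that already holds a revealed element. Given the past, this has probability at most
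$$\frac{2d\,|U|/q}{|U|-2d}\le\frac{4d}q.$$

A pool containing at least two elements of $K$, of which $b$ lie in $B$, accounts for at least $b/2$ collisions. So if all elements of $B$ are crowded, at least a quarter of the $|B|w$ steps are collisions. Since $q\ge2^{12}d$, this has probability at most
$$2^{|B|w}(4d/q)^{|B|w/4}=(64d/q)^{|B|w/4}\le(d/q)^{Lw/8}\le N^{-25d/8}.$$
There are at most $(2N+1)^{2d}\le N^{3d}$ pairs $(K,B)$. By the union bound, the partitions form a $(q,L)$-block with positive probability. ∎

*Proof of Lemma 2.* The polynomials over $\mathbb F_q$ of degree less than $\nu$ form an $\mathbb F_2$-vector space of size $q^\nu$. Identify the items with a subspace of size $N$ that contains the constants.

Choose $4\nu d$ distinct points of $\mathbb F_q$. Evaluation at each point is $\mathbb F_2$-linear and onto $\mathbb F_q$, so it partitions the items into $q$ pools of equal size. Two distinct items share a pool in at most $\nu-1$ of these partitions.

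If $|K|\le2d$, an element of $K$ therefore shares its pool with another element of $K$ in fewer than $2\nu d$ of the $4\nu d$ partitions. Hence no element is crowded. ∎
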